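# The Price of Ordinal Ballots: Optimal Robustness in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadwick, Kahng, and Seow showed that, in linear social choice, noise in voters' weight vectors can overturn the outcome of standard voting rules, whereas summing utilities is robust. We determine how much of this gap any voting rule can close when the weights are independent standard Gaussians and the noise is Gaussian with standard deviation $\varepsilon\le1$. Under utility summation, the noise reverses an expected $\arctan(\varepsilon)/\pi$ fraction of the pairs of alternatives. We prove that, with $k$ features and at least $k^2\varepsilon^{-3/2}$ voters, it reverses an $\Omega(\varepsilon+\sqrt{\varepsilon/\Lambda})$ fraction under every voting rule that captures a constant share of the available welfare. Here $\Lambda$ is an explicit eigenvalue determined by the feature matrix. For each matrix in general position, we find the exact constant, pair by pair, in the limit of small noise and many voters. It is attained by a feature-weighted Borda rule whose output is always feasible. For $m$ alternatives with random Gaussian features, $k\ge3$, $m/k$ large, and many voters, the optimal fraction is $\Theta(\varepsilon+\sqrt{\varepsilon k}/m)$ with probability at least $0.9$. At small noise, ordinary Borda misses this optimum by a factor $\Omega(\sqrt{m/k})$.

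**Keywords:** Computational Social Choice · Voting · Noise Sensitivity

## 1 Introduction

In linear social choice (Ge et al., 2024), alternatives are points of $\mathbb R^k$, and a voter ranks them by their inner products with her weight vector. The model is used for reward learning from human feedback and for virtual democracy (Kahng et al., 2019). In both applications the weights are estimated from data, so an aggregation method should tolerate errors in them.

Chadwick, Kahng, and Seow (henceforth CKS) construct instances on which such errors reverse the entire output of Borda, of pairwise-majority consistent rules, and of approval voting. They also prove that summing the estimated utilities is robust when alternatives are separated in welfare. They suggest that the conversion of utilities into rankings causes the fragility. In their simulations on random instances, Borda and the majority-based rules do far better than in the worst case, but still trail summation.

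These findings concern particular rules, none of which looks at the features. A rule designed for the linear model might do much better. We therefore ask: *How robust can any rule be if it sees the features but receives only rankings from the voters?* CKS also show that the standard rules can return rankings that no weight vector induces, which prompts a second question: *Does insisting on a feasible output cost any robustness?* We answer both for large Gaussian electorates, using the expected Kendall tau distance that CKS measure in their experiments.

### 1.1 Related Work

The closest work is CKS, from which we take the additive noise model and the comparison with summation. Procaccia et al. (2007) and Kahng et al. (2019) study noise applied directly to rankings. Other work on linear aggregation concerns axioms (Ge et al., 2024), proportionality (Baharav et al., 2026), and elicitation from few comparisons (Ge et al., 2026).

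For two alternatives, the square-root sensitivity of majority is classical; see Benjamini et al. (1999) and Peres (2004). Majority is asymptotically the most stable balanced rule with small influences (Mossel et al., 2010). Mossel (2010) gives bounds for general finite alphabets in terms of a maximal correlation, with errors that depend on the smallest atom. Heilman (2022) conjectures that Borda is the most stable member of a class of single-winner rules when corrupted ballots are resampled uniformly. That noise and objective differ from ours, and we do not address the conjecture.

This literature leads one to expect the exponent in $\sqrt\varepsilon$ for a fixed feature matrix. What is new here is the dependence on the features, a lower bound that is uniform over matrices and noise levels, and the optimal rule. We make no assumption on influences, balance, or anonymity.

We borrow three ideas. The smoothing function in Lemma 1 is Neeman's (2014), who refined an argument of Kothari et al. (2014) using a gradient bound of Bakry and Ledoux (1996). The matrix in Lemma 2 is a regularized Hessian of the logarithmic barrier, familiar from interior-point methods and the Dikin walk (Kannan and Narayanan, 2012). Our rule averages signed measurement directions, as is done in one-bit compressed sensing (Plan and Vershynin, 2013). It is close in spirit to the moment-based approach of Ge et al. (2026).

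### 1.2 Our Contributions

All results assume centered Gaussian weights and Gaussian noise. First, we prove a sensitivity lower bound, in terms of welfare efficiency, for every voting rule and every feature matrix (Theorem 1). The number of voters it requires does not depend on $m$. Second, for matrices in general position, we find the least possible sensitivity per unit of efficiency on each pair, in the limit of small noise and many voters. A single feasible rule attains it on all pairs (Theorem 2). Third, for random Gaussian features with $k\ge3$ and $m/k$ large, we obtain matching bounds at every noise level $\varepsilon\le1$ as the electorate grows (Theorem 3). At small noise, ordinary Borda is far from optimal on such features (Theorem 4), although it is optimal when each alternative has a feature of its own (Corollary 1).

## 2 Model and Notation

There are $m\ge2$ alternatives with distinct feature vectors $\alpha_1,\dots,\alpha_m\in\mathbb R^k$, the rows of the feature matrix $M$. A common translation or positive rescaling of the rows changes nothing below, so the entries may be placed in $[0,1]$ as in CKS. A weight vector $\beta$ induces the ranking $r(\beta)$ by decreasing $\langle\beta,\alpha_a\rangle$. A ranking is *feasible* if some $\beta$ induces it without ties.

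Let $N=\binom m2$. For each pair $e=(a,b)$ with $a<b$, put
$$\nu_e=\frac{\alpha_a-\alpha_b}{|\alpha_a-\alpha_b|},\qquad \Gamma=\sum_e\nu_e\nu_e^{\top},\qquad \Lambda_e=\nu_e^\top\Gamma\nu_e .$$
Let $\Lambda$ be the largest eigenvalue of $\Gamma$, so that $1\le\Lambda_e\le\Lambda\le N$. We say that $M$ is in *general position* if no two of the $\nu_e$ are parallel. We write $\operatorname{avg}_e$ for the average over pairs. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Noise Model.** Voter $i\in[n]$ has true weights $\beta_i$ and estimated weights $\hat\beta_i=\beta_i+\varepsilon Z_i$. Here $0<\varepsilon\le1$, and all $\beta_i,Z_i$ are independent $\mathcal N(0,I_k)$ vectors. The ballots $\sigma_i=r(\beta_i)$ and $\hat\sigma_i=r(\hat\beta_i)$ form the true profile $\boldsymbol\sigma$ and the noisy profile $\hat{\boldsymbol\sigma}$.

**Voting Rules.** A *voting rule* is any map $f$ from profiles to rankings. It may depend on $M$, $n$, and $\varepsilon$, and its output need not be feasible. For $e=(a,b)$, let $F_e=1$ if $f$ ranks $a$ above $b$, and $F_e=-1$ otherwise.

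**Definition 1 (Sensitivity).** *Let $s_e(f)=\Pr[F_e(\boldsymbol\sigma)\ne F_e(\hat{\boldsymbol\sigma})]$. The sensitivity of $f$ is the expected normalized Kendall tau distance*
$$\operatorname{Sens}(f)=\operatorname{avg}_e s_e(f)=\mathbb E\,d_{KT}(f(\boldsymbol\sigma),f(\hat{\boldsymbol\sigma}))/N.$$

A constant rule has sensitivity zero, so a lower bound must account for how well the rule serves the voters. We use a pairwise version of Weber's (1978) effectiveness.

**Definition 2 (Efficiency).** *Let $H_e=n^{-1/2}\sum_i\langle\nu_e,\beta_i\rangle$ be the standardized welfare difference on $e$. Define*
$$\eta_e(f)=\frac{\mathbb E[F_e(\boldsymbol\sigma)H_e]}{\mathbb E|H_e|}\in[-1,1],\qquad \operatorname{Eff}(f)=\operatorname{avg}_e\eta_e(f).$$

Thus $\eta_e$ is the share of the possible welfare gain over a coin toss that $f$ obtains on $e$. The cardinal method Sum, which ranks by total utility, has efficiency $1$. Its sensitivity is $\arctan(\varepsilon)/\pi$ by Sheppard's formula: centered jointly normal variables with correlation $\rho$ differ in sign with probability $\arccos(\rho)/\pi$. A dictatorship has the same sensitivity, but its efficiency is $n^{-1/2}$.

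**Definition 3 (Feature-weighted Borda).** *For a ballot $\sigma$, let*
$$B(\sigma)=\sum_{a\succ_\sigma b}\frac{\alpha_a-\alpha_b}{|\alpha_a-\alpha_b|}.$$
*The rule* FB *ranks the alternatives by the weight vector $\sum_iB(\sigma_i)$. It breaks ties by a fixed weight vector $\beta_0$ that has no ties.*

The output of FB is always feasible, since $\sum_iB(\sigma_i)+t\beta_0$ induces it for small $t>0$.

## 3 Theoretical Results

We state the results here and give complete proofs in Section 5.

### 3.1 A Lower Bound for Every Voting Rule

**Theorem 1.** *For every feature matrix $M$, every $\varepsilon\in(0,1]$, every $n\ge k^2\varepsilon^{-3/2}$, and every voting rule $f$ with positive efficiency,*
$$\operatorname{Sens}(f)\ \ge\ c\,\operatorname{Eff}(f)^2\Big(\varepsilon+\sqrt{\varepsilon/\Lambda}\Big).$$

*Proof sketch.* Efficiency on $e$ measures how the output responds when all weight vectors move in direction $\nu_e$. A ballot changes only when a weight vector crosses a hyperplane $\nu_{e'}^\perp$. We may therefore subtract from this motion any vector field tangent to all these hyperplanes. A barrier construction leaves a remainder of mean square $O(\min\{1,\varepsilon\Lambda\})$, averaged over pairs. A rule that responds to so small a motion must also respond to the noise.

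At any fixed positive efficiency, the ratio to the sensitivity of Sum is therefore unbounded as $\varepsilon\to0$ in large electorates. Some condition on $n$ is necessary, because the noisy profile differs from the true one with probability at most $nN\varepsilon/\pi$.

### 3.2 The Exact Trade-off at Small Noise

**Theorem 2.** *Fix $M$ in general position, and let $\varepsilon\to0$ with $n\varepsilon^2\to\infty$. Uniformly over all voting rules $f$ and pairs $e$,*
$$s_e(f)\ \ge\ \frac{\sqrt2}{\pi}\,\big(\eta_e(f)-o(1)\big)\sqrt{\frac{\varepsilon}{\Lambda_e}}.$$
*The rule* FB *attains asymptotic equality on every pair, and $\eta_e(\mathrm{FB})$ converges to a limit of at least $\sqrt{2\Lambda_e/(\pi\Lambda)}$.*

In this regime feasibility costs nothing: on no pair can a rule match the efficiency of FB with asymptotically smaller sensitivity, even if it may output infeasible rankings.

**Corollary 1.** *Let $M$ be the $m\times m$ identity matrix, so that ballots are uniformly random. In the limit of Theorem 2, every voting rule satisfies $\operatorname{Sens}(f)\ge\frac2\pi(\operatorname{Eff}(f)-o(1))\sqrt{\varepsilon/m}$, and Borda attains asymptotic equality.*

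*Proof.* This matrix is in general position and has $\Lambda_e=m/2$ for every $e$. Coordinate $a$ of $B(\sigma)$ is $(2u-m+1)/\sqrt2$, where $u$ is the Borda score of $a$ in $\sigma$. Hence FB is Borda. Now average Theorem 2 over pairs. ∎

### 3.3 Random Features

We say that $M$ has *Gaussian features* if its entries are independent standard normal variables. For such matrices, Theorem 1 is tight at all noise levels at once.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds. Let $k\ge3$ and $m\ge C_0k$, and let $M$ have Gaussian features. With probability at least $0.9$ over $M$, for every $\varepsilon\in(0,1]$ and all sufficiently large $n$,*
$$c\Big(\varepsilon+\frac{\sqrt{\varepsilon k}}{m}\Big)\ \le\ \min_{f:\ \operatorname{Eff}(f)\ge1/2}\operatorname{Sens}(f)\ \le\ C\Big(\varepsilon+\frac{\sqrt{\varepsilon k}}{m}\Big).$$
*The rule* FB *has efficiency at least $1/2$ and achieves the upper bound.*

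On these instances, efficient voting comes within a constant factor of Sum exactly when $\varepsilon m^2=\Omega(k)$. Equivalently, the noise must reverse $\Omega(k)$ pairs per ballot in expectation. Borda does not achieve the optimal rate when $m\gg k$.

**Theorem 4.** *For every $M$ in general position, in the limit of Theorem 2,*
$$\operatorname{Sens}(\mathrm{Borda})\ \ge\ \frac{1-o(1)}{\pi}\sqrt{\frac{12\,\varepsilon}{\pi(m+1)}}.$$

On the matrices of Theorem 3, Borda is thus $\Omega(\sqrt{m/k})$ times as sensitive as FB at small noise. With many alternatives, FB gives up no efficiency in return.

**Corollary 2.** *Fix $k\ge2$ and let $\mu_k=\mathbb E|\beta_1|/\sqrt k$. Every voting rule has efficiency at most $\mu_k+o(1)$ as $n\to\infty$. For Gaussian features, in probability as $m\to\infty$,*
$$\lim_{n\to\infty}\operatorname{Eff}(\mathrm{FB})\to\mu_k,\qquad \lim_{\varepsilon\to0}\lim_{n\to\infty}\frac{\operatorname{Sens}(\mathrm{FB})}{\sqrt{\varepsilon k}/m}\to\frac{2\mu_k}{\pi}.$$

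## 4 Discussion

For large Gaussian electorates, our results confirm the suggestion of CKS that ordinal information is itself a source of fragility: no efficient voting rule matches Sum at small noise. However, much of Borda's sensitivity can be avoided when there are many alternatives and few features. Weighting each comparison by its feature direction removes the excess and also makes the output feasible.

**Limitations:** Centered Gaussian weights are a linear analogue of impartial culture, and they describe close elections. This is why Sum has positive sensitivity here, although CKS prove it robust under a welfare gap. Their simulations use small electorates and weights with nonzero mean, which our theorems do not cover. We do not treat non-Gaussian noise. We also do not claim that Theorem 1 is tight for every matrix, or that its dependence on efficiency and its threshold on $n$ are optimal.

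## Bibliography

C. Baharav, N. Boehmer, B. Flanigan, and M. T. Wittmann. 2026. The end justifies the mean: A linear ranking rule for proportional sequential decisions. arXiv:2605.12717.

D. Bakry and M. Ledoux. 1996. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae* 123.

I. Benjamini, G. Kalai, and O. Schramm. 1999. Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS* 90.

V. Bentkus. 2003. On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference* 113.

A. Chadwick, A. Kahng, and E. Seow. Robustness and feasibility of voting in linear social choice. Manuscript.

L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. 2026. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510.

L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. 2024. Axioms for AI alignment from human feedback. In *NeurIPS*.

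L. Goldstein. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38.

S. Heilman. 2022. Noise stability of ranked choice voting. arXiv:2209.11183.

A. Kahng, M. K. Lee, R. Noothigattu, A. D. Procaccia, and C.-A. Psomas. 2019. Statistical foundations of virtual democracy. In *ICML*.

R. Kannan and H. Narayanan. 2012. Random walks on polytopes and an affine interior point method for linear programming. *Mathematics of Operations Research* 37.

P. Kothari, A. Nayyeri, R. O'Donnell, and C. Wu. 2014. Testing surface area. In *SODA*.

E. Mossel. 2010. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis* 19.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. 2010. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171.

J. Neeman. 2014. Testing surface area with arbitrary accuracy. In *STOC*.

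Y. Peres. 2004. Noise stability of weighted majority. arXiv:math/0412377.

Y. Plan and R. Vershynin. 2013. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory* 59.

A. D. Procaccia, J. S. Rosenschein, and G. A. Kaminka. 2007. On the robustness of preference aggregation in noisy environments. In *AAMAS*.

R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

R. J. Weber. 1978. Comparison of public choice systems. Cowles Foundation Discussion Paper 498.

## 5 Technical Appendix

### 5.1 Flows on Ballots

Let $\mathcal R$ be the finite set of feasible rankings. For a single voter, write $\sigma=r(\beta)$ and $\hat\sigma=r(\beta+\varepsilon Z)$. For $x,x'\in\mathcal R$, let
$$q(x,x')=\Pr[\sigma=x,\hat\sigma=x']>0,\qquad K(x,x')=\Pr[\hat\sigma=x'\mid\sigma=x].$$
Put $\rho=(1+\varepsilon^2)^{-1/2}$. The vectors $\beta$ and $\rho(\beta+\varepsilon Z)$ are $\rho$-correlated standard Gaussians, and $r$ is invariant under positive scaling. So $K$ is reversible with respect to the law of $\sigma$. It is a compression of the Gaussian noise operator, so its eigenvalues lie in $[0,1]$.

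A *flow for $e$* is a function $w:\mathcal R^2\to\mathbb R$ such that
$$\mathbb E[g(\sigma)\langle\nu_e,\beta\rangle]=\mathbb E\big[(g(\hat\sigma)-g(\sigma))\,w(\sigma,\hat\sigma)\big]\quad\text{for all }g:\mathcal R\to\mathbb R.\tag{1}$$
Lemma 1 shows that a small flow forces efficient rules to be sensitive. Lemmas 2 and 3 construct small flows.

Let $P=\exp(K-I)$, a Markov kernel with positive entries. Given a flow $w$, define its *score* $\xi$ by
$$P(x,y)\,\xi(x,y)=\sum_{x'}K(x,x')\,w(x,x')\,\big(P(x',y)-P(x,y)\big).\tag{2}$$
Norms of $w$ refer to $w(\sigma,\hat\sigma)$. Norms of $\xi$ refer to $\xi(\sigma,Y)$, where $Y\sim P(\sigma,\cdot)$. Summing (2) over $y$ gives $\mathbb E[\xi\mid\sigma]=0$.

To bound $\xi$, run the chain $K$ as $X_0=\sigma,X_1,\dots$, and let $J$ be an independent Poisson variable of mean $1$. Then $X_J\sim P(\sigma,\cdot)$. Since $j\Pr[J=j]=\Pr[J=j-1]$, equation (2) says that
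$$\xi(X_0,X_J)=\mathbb E[J\,w(X_0,X_1)\mid X_0,X_J]-\mathbb E[w(X_0,X_1)\mid X_0].$$
As $\mathbb EJ^4=15<2^4$, it follows that
$$\|\xi\|_2\le3\|w\|_2,\qquad\|\xi\|_4\le3\|w\|_4.\tag{3}$$

**Lemma 1.** *For every $\delta>0$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. If $w$ is a flow for $e$ with score $\xi$, then every voting rule satisfies*
$$\eta_e\le(1+\delta)\,\pi\,\|\xi\|_2\,s_e+C_\delta\big(s_e^{1/2}+s_e^{3/4}\,\|w\|_4\,n^{-1/4}\big).$$

*Proof.* Drop the subscript $e$ and put $\zeta=\|w\|_4n^{-1/4}$. Given $\boldsymbol\sigma$, draw $Y_i\sim P(\sigma_i,\cdot)$ independently. Set
$$p(\boldsymbol\sigma)=\Pr[F(\mathbf Y)=1\mid\boldsymbol\sigma],\qquad \bar p=\min\{p,1-p\}.$$
Let $\Delta_i$ denote the change in a function of the profile when $\sigma_i$ is replaced by $\hat\sigma_i$. Write $w_i=w(\sigma_i,\hat\sigma_i)$.

*Step 1: spectral bounds.* Expand $F$ in an orthonormal product eigenbasis of $K^{\otimes n}$, with coefficients $\hat F_j$. If the factors of the $j$th basis function have eigenvalues $\lambda_1,\dots,\lambda_n$, put $\ell_j=\sum_i(1-\lambda_i)$. Its eigenvalue under $P^{\otimes n}$ is $\exp(-\ell_j)\ge\prod_i\lambda_i$. Therefore
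$$\mathbb E\bar p\le\mathbb E|\mathbf 1_{F(\boldsymbol\sigma)=1}-p|=\Pr[F(\boldsymbol\sigma)\ne F(\mathbf Y)]=\tfrac12\sum_j\hat F_j^2\big(1-\exp(-\ell_j)\big)\le s.\tag{4}$$
Using $p=(1+P^{\otimes n}F)/2$ and $\ell\exp(-2\ell)\le1-\exp(-\ell)$, we also get
$$\sum_i\mathbb E(\Delta_ip)^2=\tfrac12\sum_j\hat F_j^2\,\ell_j\exp(-2\ell_j)\le s.\tag{5}$$

*Step 2: smoothing.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathcal I=\varphi\circ\Phi^{-1}$. The substitution $u=\Phi(z)$ gives $\int_0^1\min\{u,1-u\}/\mathcal I(u)\,du=\sqrt{2/\pi}$. Define $\psi$ on $[0,1]$ by $\psi(0)=-1$ and
$$\psi'(u)=\kappa\,\frac{(\min\{u,1-u\}-t)_+}{\mathcal I(u)},$$
where $\kappa$ is chosen so that $\psi(1)=1$. Fix $t=t(\delta)>0$ small enough that $\kappa\le(1+\delta)\sqrt{2\pi}$. Then $\psi$ and $\psi'$ are $C_\delta$-Lipschitz, and $0\le\psi'(p)\le C_\delta\bar p$.

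Since $F=\psi(\mathbf 1_{F=1})$, inequality (4) and Cauchy–Schwarz give
$$\mathbb E[FH]\le\mathbb E[\psi(p)H]+C_\delta\sqrt s.$$
Apply (1) to each voter, with the other ballots held fixed:
$$\mathbb E[\psi(p)H]=n^{-1/2}\sum_i\mathbb E[w_i\,\Delta_i\psi(p)].$$
Because $|\Delta_ip|\le1$, we have $|\Delta_i\psi(p)-\psi'(p)\Delta_ip|\le C_\delta|\Delta_ip|^{3/2}$. By Hölder's inequality and (5), these errors contribute at most
$$C_\delta\,n^{-1/2}s^{3/4}(n\|w\|_4^4)^{1/4}=C_\delta s^{3/4}\zeta.$$
By (2), $\mathbb E[w_i\Delta_ip\mid\boldsymbol\sigma]=\mathbb E[\mathbf 1_{F(\mathbf Y)=1}\,\xi(\sigma_i,Y_i)\mid\boldsymbol\sigma]$. With $T=n^{-1/2}\sum_i\xi(\sigma_i,Y_i)$, we conclude that
$$\mathbb E[FH]\le\mathbb E\Big[\psi'(p)\,\mathbb E[\mathbf 1_{F(\mathbf Y)=1}T\mid\boldsymbol\sigma]\Big]+C_\delta(\sqrt s+s^{3/4}\zeta).\tag{6}$$

*Step 3: normal approximation.* Given $\boldsymbol\sigma$, the variable $T$ is a sum of independent centered terms. Let $\omega^2$, $m_3$, and $m_4$ be the sums of their conditional second, absolute third, and fourth moments. Let $d$ be the Wasserstein-1 distance between the conditional law of $T$ and $\mathcal N(0,\omega^2)$.

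The mean central limit theorem (Goldstein, 2010) states that $d\le m_3/\omega^2$ when $\omega>0$. Also $d\le2\omega$, and $m_3\le\omega\sqrt{m_4}$ by Cauchy–Schwarz. Hence $d^4\le4m_4$, and (3) gives $\|d\|_4\le C\zeta$. Moreover, $\omega^2$ is an average of $n$ independent copies of $\mathbb E[\xi^2\mid\sigma]$, so
$$\mathbb E\big|\omega-\|\xi\|_2\big|^4\le\operatorname{Var}(\omega^2)\le\|\xi\|_4^4/n\le C\zeta^4.$$

The integral of a standard normal variable over an event of probability $p$ is at most $\mathcal I(p)$, its integral over the upper tail of that probability. By coupling, the inner expectation in (6) is thus at most $\omega\mathcal I(p)+d$. The first term of (6) is therefore at most
$$\kappa\,\mathbb E[\bar p\,\omega]+C_\delta\mathbb E[\bar p\,d]\le\kappa\|\xi\|_2\,s+C_\delta s^{3/4}\zeta,$$
where we used Hölder's inequality and $\mathbb E\bar p^{4/3}\le\mathbb E\bar p\le s$. Dividing by $\mathbb E|H|=\sqrt{2/\pi}$ proves the lemma. ∎

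**Lemma 2.** *Let $\theta=\max\{\varepsilon,\sqrt{\varepsilon/\Lambda}\}$. For every $M$ and every $\varepsilon\in(0,1]$, there are flows $w_e$, one for each pair $e$, with*
$$\operatorname{avg}_e\|w_e\|_2^2\le\frac8{\theta^2},\qquad\operatorname{avg}_e\|w_e\|_4^4\le\frac{Ck^2}{\varepsilon^2\theta^2}.$$

*Proof.* *Step 1: splitting a direction.* Fix $\tau>0$. Let $j$ range over pairs, and define the following functions of $\beta\in\mathbb R^k$:
$$d_j=\langle\nu_j,\beta\rangle,\qquad y_j=\frac{\varepsilon\,\nu_j}{\sqrt{d_j^2+\tau^2}},\qquad S=\sum_jy_jy_j^\top,\qquad R=(I+S)^{-1}.$$
For a given pair $e$, put $U=R\nu_e$ and $V=\nu_e-U=SU$. These vector fields are smooth and bounded, with bounded derivatives. Define
$$h_e=\nu_e^\top(I-R)\nu_e=|V|^2+\sum_j\langle y_j,U\rangle^2\le1.\tag{7}$$
On the hyperplane $d_j=0$, this gives $|\langle\nu_j,U\rangle|\le\tau/\varepsilon$. So $U$ is nearly tangent to every such hyperplane.

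The symmetric matrix $\Pi_{jl}=y_j^\top Ry_l$ satisfies $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi=\operatorname{tr}(I-R)\le k$. Since $R\preceq(I+y_jy_j^\top)^{-1}$, we have $\Pi_{jj}\le\varepsilon^2/(\varepsilon^2+d_j^2)$. The density of $d_j$ is at most $\varphi(0)$, so $\mathbb E\Pi_{jj}\le\varphi(0)\pi\varepsilon\le2\varepsilon$. Also,
$$\operatorname{avg}_eh_e=\operatorname{tr}((I-R)\Gamma)/N\le\Lambda\operatorname{tr}\Pi/N.$$
Together with (7), this yields
$$\operatorname{avg}_e\mathbb Eh_e\le\min\{1,2\varepsilon\Lambda\}\le2\varepsilon^2/\theta^2.\tag{8}$$

*Step 2: derivatives.* Differentiating the inverse gives the Jacobian
$$DU=-DV=R\sum_jb_jy_jy_j^\top,\qquad b_j=\frac{2d_j\langle\nu_j,U\rangle}{d_j^2+\tau^2}.$$
Here $b_j^2\le4\varepsilon^{-2}\langle y_j,U\rangle^2$. Using $\sum_l\Pi_{jl}^2\le1$ and $\sum_j\Pi_{jj}^2\le k$, we obtain
$$\operatorname{tr}((DV)^2)=\sum_{j,l}b_jb_l\Pi_{jl}^2\le\sum_jb_j^2\le\frac{4(h_e-|V|^2)}{\varepsilon^2},\qquad|\operatorname{div}V|=\Big|\sum_jb_j\Pi_{jj}\Big|\le\frac{2\sqrt{kh_e}}{\varepsilon}.\tag{9}$$

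*Step 3: an approximate flow.* Write $D^*V=\langle\beta,V\rangle-\operatorname{div}V$. Gaussian integration by parts gives the standard identities
$$\mathbb E[u\,D^*V]=\mathbb E\langle\nabla u,V\rangle,\qquad\mathbb E(D^*V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}((DV)^2),\tag{10}$$
for smooth bounded $u$ with bounded gradient. Define
$$W=\varepsilon^{-1}\langle Z,V(\beta)\rangle-D^*V(\beta).$$

Given $g:\mathcal R\to\mathbb R$, the function $u(\beta)=\mathbb E[g(\hat\sigma)\mid\beta]$ has gradient $\varepsilon^{-1}\mathbb E[g(\hat\sigma)Z\mid\beta]$. So (10) gives $\mathbb E[g(\hat\sigma)W]=0$. Since $Z$ is centered and independent of $\beta$,
$$\mathbb E[(g(\hat\sigma)-g(\sigma))W]=\mathbb E[g(\sigma)D^*V]=\mathbb E[g(\sigma)\langle\nu_e,\beta\rangle]-\mathbb E[g(\sigma)D^*U].$$
Apply the divergence theorem on each cone $r^{-1}(x)$. It turns the last term into Gaussian integrals of the normal component of $U$ over the hyperplanes. That term therefore has absolute value at most $2N\max|g|\,\tau/\varepsilon$, which vanishes as $\tau\to0$.

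*Step 4: moments and the limit.* By (9), (10), and $\varepsilon\le1$,
$$\mathbb EW^2=\varepsilon^{-2}\mathbb E|V|^2+\mathbb E(D^*V)^2\le4\varepsilon^{-2}\mathbb Eh_e.$$
We also have $|W|\le\varepsilon^{-1}|\langle Z,V\rangle|+|\beta|+2\varepsilon^{-1}\sqrt{kh_e}$, so
$$\mathbb EW^4\le Ck^2(1+\varepsilon^{-4}\mathbb Eh_e).$$
By (8) and Jensen's inequality, the functions $w_e^\tau=\mathbb E[W\mid\sigma,\hat\sigma]$ satisfy both claimed bounds for every $\tau$. They thus lie in a bounded subset of a finite-dimensional space. Any joint subsequential limit as $\tau\to0$ satisfies the same bounds, and it satisfies (1) by Step 3. ∎

For the next lemma, fix $M$ in general position and let $\varepsilon\to0$; implicit constants may depend on $M$. Call $x,x'\in\mathcal R$ *neighbors across $j$* if they differ only on the pair $j$. Their cones then share a facet in $\nu_j^\perp$. Let $\gamma(x,x')>0$ be the standard Gaussian measure of that facet within $\nu_j^\perp$. For each $j$, these measures sum to $1$ over unordered neighbors. We claim that
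$$q(x,x')=\begin{cases}(1+o(1))\,\dfrac{\varepsilon}{2\pi}\,\gamma(x,x')&\text{for neighbors,}\\[4pt] O(\varepsilon^2)&\text{for other }x\ne x'.\end{cases}\tag{11}$$

For the first case, the pair $j$ flips in a specified direction with probability $\arctan(\varepsilon)/(2\pi)$. This event is independent of the projections of $\beta$ and $Z$ onto $\nu_j^\perp$. Conditionally on it, the distances from $\beta$ and $\hat\beta$ to the projection of $\beta$ tend to zero in probability. That projection almost surely lies in the relative interior of a facet, which proves the first case. For the second, flipping two pairs $j,l$ requires $|\langle\nu_j,\beta\rangle|,|\langle\nu_l,\beta\rangle|\le\varepsilon|Z|$. These two inner products have a bounded joint density and are independent of $Z$, so the probability is $O(\varepsilon^2)$.

**Lemma 3.** *For fixed $M$ in general position, as $\varepsilon\to0$, each pair $e$ has a flow with $\|w\|_4^4=O(\varepsilon^{-3})$ and $\|\xi\|_2^2=(1+o(1))\Lambda_e/(2\varepsilon)$.*

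*Proof.* For neighbors $x,x'$, let $u(x,x')$ be the unit normal of their facet that points into the cone of $x'$. Set
$$w(x,x')=\frac{\varphi(0)\,\gamma(x,x')\,\langle\nu_e,u(x,x')\rangle}{2q(x,x')},$$
and set $w=0$ elsewhere. The divergence theorem gives
$$\mathbb E[\mathbf 1_{\sigma=x}\langle\nu_e,\beta\rangle]=-\varphi(0)\sum_{x'\text{ neighbor of }x}\gamma(x,x')\langle\nu_e,u(x,x')\rangle.$$
Multiplying by $g(x)$ and summing over $x$ proves (1).

By (11), $w=(1+o(1))\sqrt{\pi/2}\,\langle\nu_e,u\rangle/\varepsilon$ on neighbors. Hence $\|w\|_4^4=O(\varepsilon^{-3})$, and
$$\|w\|_2^2=(1+o(1))\sum_j\frac\varepsilon\pi\cdot\frac{\pi\langle\nu_e,\nu_j\rangle^2}{2\varepsilon^2}=(1+o(1))\frac{\Lambda_e}{2\varepsilon}.$$

It remains to compare $\xi$ with $w$. We have $K=I+O(\varepsilon)$, $P=K+O(\varepsilon^2)$, and $K(x,x')w(x,x')=O(1)$. For neighbors, $K(x,y)=\Theta(\varepsilon)$, so (2) gives $\xi(x,y)=w(x,y)+O(1)$. Equation (2) also gives $\xi(x,x)=O(1)$. The remaining values of $(\sigma,Y)$ have total probability $O(\varepsilon^2)$. By Cauchy–Schwarz and (3), they contribute at most $O(\varepsilon)\|\xi\|_4^2=O(\varepsilon^{-1/2})$ to $\|\xi\|_2^2$. Thus $\|\xi\|_2^2=(1+o(1))\|w\|_2^2$. ∎

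Our last lemma evaluates rules that add up points.

**Lemma 4.** *Fix $M$ and a nonzero $g:\mathcal R\to\mathbb R$ with $\mathbb Eg(\sigma)=0$. Suppose that $F_e$ is the sign of $\sum_ig(\sigma_i)$ whenever this sum is nonzero. Let $\varrho=\mathbb E[g(\sigma)g(\hat\sigma)]/\|g\|_2^2$.*

1. *As $n\to\infty$, $\eta_e\to\mathbb E[g(\sigma)\langle\nu_e,\beta\rangle]/\|g\|_2$. For fixed $\varepsilon$, also $s_e\to\arccos(\varrho)/\pi$.*
2. *Suppose that $M$ is in general position and that $|g(x)-g(x')|=t_j$ for all neighbors across $j$. As $\varepsilon\to0$ with $n\varepsilon^2\to\infty$,*
$$s_e=\frac{1+o(1)}{\pi\|g\|_2}\Big(\frac\varepsilon\pi\sum_jt_j^2\Big)^{1/2}.$$

*Proof.* Part 1 follows from the bivariate central limit theorem, uniform integrability of $H_e$, and Sheppard's formula.

For part 2, the neighbor graph is connected and $g$ is nonconstant, so some $t_j$ is nonzero. By (11),
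$$2\|g\|_2^2(1-\varrho)=\mathbb E(g(\sigma)-g(\hat\sigma))^2=(1+o(1))\frac\varepsilon\pi\sum_jt_j^2.$$
Since $\arccos\varrho\sim\sqrt{2(1-\varrho)}$, it suffices to show that $s_e=\arccos(\varrho)/\pi+o(\sqrt\varepsilon)$.

We use Bentkus (2003). For i.i.d. centered vectors $X_i\in\mathbb R^2$ with identity covariance, the law of $n^{-1/2}\sum_iX_i$ differs from the standard Gaussian law by at most $C\,\mathbb E|X_1|^3/\sqrt n$ on every convex set. Take the coordinates of $X_i$ to be the uncorrelated variables $g(\sigma_i)\pm g(\hat\sigma_i)$, each standardized. Then $\mathbb E|X_1|^3=O(\varepsilon^{-1/2})$. The event that $F_e$ changes lies between a union of two open wedges and the union of their closures. The error is therefore $O((n\varepsilon)^{-1/2})=o(\sqrt\varepsilon)$. ∎

### 5.2 Deferred Proofs

**Proof of Theorem 1.** Let $\eta=\operatorname{Eff}(f)$ and $t=\operatorname{Sens}(f)/\theta$, and take the flows of Lemma 2. Since $\theta\le\sqrt\varepsilon$, the hypothesis gives $n\ge k^2\theta/\varepsilon^2$. Hence $\operatorname{avg}_e\|w_e\|_4^4/n\le C\theta^{-3}$.

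By Markov's inequality, at most an $\eta/2$ fraction of the pairs have $\|w_e\|_2^2>16/(\eta\theta^2)$. As $\eta_e\le1$, the other pairs contribute at least $\eta/2$ to $\operatorname{Eff}(f)$. Apply Lemma 1 with $\delta=1$ to those pairs, and use (3) and Hölder's inequality:
$$\frac\eta2\le C\left(\frac{\operatorname{Sens}(f)}{\theta\sqrt\eta}+\operatorname{Sens}(f)^{1/2}+\frac{\operatorname{Sens}(f)^{3/4}}{\theta^{3/4}}\right)\le C\left(\frac t{\sqrt\eta}+t^{1/2}+t^{3/4}\right).$$
Therefore $t\ge c\min\{\eta^{3/2},\eta^2,\eta^{4/3}\}=c\eta^2$. Finally, $2\theta\ge\varepsilon+\sqrt{\varepsilon/\Lambda}$. ∎

**Proof of Theorem 2.** The lower bound is immediate if $s_e\ge\sqrt\varepsilon$, because $\eta_e\le1\le\Lambda_e$. Otherwise, Lemmas 1 and 3 give
$$\eta_e\le(1+\delta+o(1))\,\pi s_e\sqrt{\frac{\Lambda_e}{2\varepsilon}}+C_\delta\,O\big(\varepsilon^{1/4}+(n\varepsilon^{3/2})^{-1/4}\big).$$
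The last term vanishes uniformly in $f$. Since $s_e/\sqrt\varepsilon$ is bounded and $\delta$ is arbitrary, the lower bound follows.

For FB, let $G_{jl}=\langle\nu_j,\nu_l\rangle$ be the Gram matrix, with columns $G_e$. Then $\|G\|=\Lambda$ and $|G_e|^2=\Lambda_e$. Lemma 4 applies with
$$g_e(\sigma)=\langle\nu_e,B(\sigma)\rangle=\sum_jG_{ej}\operatorname{sign}\langle\nu_j,\beta\rangle.$$
We have $\mathbb E[g_e(\sigma)\langle\nu_e,\beta\rangle]=\sqrt{2/\pi}\,\Lambda_e$ and $t_j=2|G_{ej}|$. Thus
$$\eta_e\to\frac{\sqrt{2/\pi}\,\Lambda_e}{\|g_e\|_2},\qquad s_e=\frac{2+o(1)}{\pi\|g_e\|_2}\sqrt{\frac{\varepsilon\Lambda_e}\pi},\tag{12}$$
which is the claimed equality.

To bound the efficiency, write $\arcsin u=\sum_{d\ge1}c_du^d$, where $c_d\ge0$ and $\sum_dc_d=\pi/2$. Let $G^{\circ d}$ denote the entrywise power of $G$. By the Schur product theorem, $G^{\circ d}\succeq0$ and
$$\Lambda I-G^{\circ d}=(\Lambda I-G)\circ G^{\circ(d-1)}\succeq0.$$
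Sheppard's formula now gives
$$\|g_e\|_2^2=\frac2\pi\sum_dc_d\,G_e^\top G^{\circ d}G_e\le\Lambda\Lambda_e.$$
Substituting this into (12) completes the proof. ∎

**Proof of Theorem 3.** *Step 1: two properties of $M$.* The directions $\nu_e$ of $\ell=\lfloor m/2\rfloor$ disjoint pairs are independent and uniform on the sphere. By covariance estimation for sub-Gaussian vectors (Vershynin, 2018, Theorem 4.7.1), they satisfy
$$\mathbb E\Big\|\frac k\ell\sum\nu_e\nu_e^\top-I\Big\|\le C\big(\sqrt{k/\ell}+k/\ell\big).$$
Averaging over all matchings of size $\ell$ gives, for $m\ge k$,
$$\mathbb E\|k\Gamma/N-I\|\le C\sqrt{k/m}.\tag{13}$$

Next let $\Xi=\sum_{j\ne l}G_{jl}^2/\sqrt{1-G_{jl}^2}$. We claim that $\mathbb E\Xi\le CN^2/k$. Write $z=(z_1,z_\perp)$ for a standard Gaussian vector in $\mathbb R^k$.

If $j$ and $l$ are disjoint, their summand is distributed as $z_1^2/(|z||z_\perp|)$. For $k\ge4$, its mean is at most $\mathbb E|z_\perp|^{-2}=1/(k-3)$. For $k=3$, its mean is at most $\mathbb E|z_1|\,\mathbb E|z_\perp|^{-1}=1$. Both bounds are at most $4/k$.

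Now suppose that $j$ and $l$ consist of the alternatives $\{a,b\}$ and $\{a,b'\}$. Put $v=\alpha_a-\alpha_b$. Then $\alpha_a-\alpha_{b'}=v/2+\sqrt{3/2}\,z$, with $z$ independent of $v$. Taking the first axis along $v$, the summand is at most
$$(1-G_{jl}^2)^{-1/2}\le1+\frac{|v|+|z_1|}{|z_\perp|}.$$
This has bounded mean, because $\mathbb E|v|\le\sqrt{2k}$ and $\mathbb E|z_\perp|^{-1}\le3/\sqrt k$. There are $2(m-2)N\le4N^2/k$ such terms, which proves the claim.

For large $C_0$, Markov's inequality now shows that, with probability at least $0.9$,
$$\frac N{2k}\le\Lambda_e\le\Lambda\le\frac{3N}{2k}\ \text{ for all }e,\qquad\Xi\le\frac{CN^2}k.$$
Fix such a matrix. The lower bound follows from Theorem 1.

*Step 2: efficiency of* FB. We have $\operatorname{avg}_e\Lambda_e=\operatorname{tr}(\Gamma^2)/N\ge N/k$. Efficiency does not depend on $\varepsilon$, so Theorem 2 gives
$$\lim_{n\to\infty}\operatorname{Eff}(\mathrm{FB})\ge\sqrt{2/\pi}\,\operatorname{avg}_e\frac{\Lambda_e}{\Lambda}\ge\frac23\sqrt{2/\pi}>\frac12.$$

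*Step 3: sensitivity of* FB. Let $Q=\sum_dc_d(1-\rho^d)G^{\circ d}\succeq0$. Its entries are $\arcsin G_{jl}-\arcsin(\rho G_{jl})$, and its diagonal entries equal $\arctan\varepsilon\le\varepsilon$. Applying the mean value theorem off the diagonal, with $1-\rho\le\varepsilon^2$, gives
$$\operatorname{tr}(GQ)\le N\varepsilon+\varepsilon^2\Xi.$$

Let $\varrho_e$ be the correlation in Lemma 4 for $g_e$. Sheppard's formula gives $\|g_e\|_2^2(1-\varrho_e)=\frac2\pi G_e^\top QG_e$. Cauchy–Schwarz gives $\|g_e\|_2^2\ge\frac2\pi\Lambda_e^2$. Using $G^2\preceq\Lambda G$, we get
$$\operatorname{avg}_e(1-\varrho_e)\le\frac{4k^2}{N^3}\operatorname{tr}(G^2Q)\le\frac{6k}{N^2}\operatorname{tr}(GQ)\le C\Big(\frac{\varepsilon k}{N}+\varepsilon^2\Big).$$
Finally, $\arccos(\varrho)/\pi\le\sqrt{(1-\varrho)/2}$. Lemma 4(1), Jensen's inequality, and $N\ge m^2/4$ give the upper bound. ∎

**Proof of Theorem 4.** For $e=(a,b)$, apply Lemma 4 with $g_e$ equal to the position of $b$ minus the position of $a$. This function is centered, by the symmetry $\beta\mapsto-\beta$. Neighbors differ by an adjacent transposition. Hence $t_e=2$, $t_j=1$ for the $2(m-2)$ pairs that share one alternative with $e$, and $t_j=0$ otherwise. So $\sum_jt_j^2=2m$, and
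$$s_e=\frac{1+o(1)}{\pi\|g_e\|_2}\sqrt{\frac{2m\varepsilon}\pi}.$$
Every ranking has $\operatorname{avg}_eg_e^2=m(m+1)/6$. By convexity, $\operatorname{avg}_e\|g_e\|_2^{-1}\ge\sqrt{6/(m(m+1))}$, which proves the theorem. ∎

**Proof of Corollary 2.** Ballots depend only on the directions $\beta_i/|\beta_i|$. The conditional expectation of $H_e$ given these directions is a normalized i.i.d. sum of variance $\mu_k^2$. Its mean absolute value bounds $\mathbb E[F_eH_e]$ and tends to $\mu_k\sqrt{2/\pi}$. This proves the first claim.

For fixed $\beta\ne0$ and Gaussian features, $B(r(\beta))$ is a sum of $N$ unit vectors. Each has mean $a_k\beta/|\beta|$ for a constant $a_k>0$, and those of disjoint pairs are independent. Therefore
$$\mathbb E_M\,\mathbb E_\beta\left|\frac{B(\sigma)}N-\frac{a_k\beta}{|\beta|}\right|^2\le\frac{2m-3}N\to0.$$
It follows that, in probability and uniformly over unit vectors $v$, the correlation of $\langle v,B(\sigma)\rangle$ with $\langle v,\beta\rangle$ tends to that of $\langle v,\beta/|\beta|\rangle$ with $\langle v,\beta\rangle$. The latter equals $\mu_k$. By Lemma 4(1), the limiting efficiencies of FB on all pairs tend to $\mu_k$.

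The matrix $M$ is almost surely in general position. By (13), $k\Lambda_e/N\to1$ in probability, uniformly in $e$. The equality in Theorem 2, together with $N\sim m^2/2$, now gives the stated sensitivity. ∎
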